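# Clique covers in claw-free perfect graphs in the time of bipartite matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a claw-free perfect graph with $n$ vertices and $m$ edges. We reduce the minimum weighted clique cover problem on $G$, in $O(m+n\log n)$ time, to weighted bipartite matching and its dual on graphs with $O(n)$ edges in total. The published $O(n^3)$ bound thus drops to $O(n^2\log n)$ for arbitrary weights, and to $O(m+n^{1+o(1)}\log (2w_{\max}))$ for integer weights of at most $w_{\max}$. Both algorithms are deterministic and also return a maximum weighted stable set. For unit weights we obtain a combinatorial $O(m+n^{3/2})$-time algorithm. A converse reduction shows that finding the cover together with the stable set is at least as hard as the bipartite problem.

**Keywords:** clique cover, claw-free perfect graphs, bipartite matching, difference constraints

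## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, $m$ edges and positive vertex weights $w$. A *weighted clique cover* gives weights $y_K\ge 0$ to the cliques of $G$ so that $\sum_{K\ni v}y_K\ge w(v)$ for every vertex $v$. It is a *minimum weighted clique cover* (MWCC) if $\sum_K y_K$ is as small as possible. When $G$ is perfect, this minimum equals the weight of a *maximum weighted stable set* (MWSS), and for integral $w$ it is attained by an integral $y$ [6, 10]. For unit weights we speak of a minimum clique cover (MCC).

Both problems are polynomial on perfect graphs by the ellipsoid method [13]. We consider perfect graphs that are *claw-free*, meaning that no vertex has three pairwise non-adjacent neighbors. For these, Hsu and Nemhauser [17] found a MWCC combinatorially in $O(n^5)$ time. Bonomo, Oriolo, Snels and Stauffer [3] brought the bound down to $O(n^3)$, for the MCC as well. Starting from a MWSS, they describe the optimal covers by a system with two variables per inequality, which they solve with an algorithm of Schrijver [23]. A different cubic algorithm, based on strip compositions, is given in [2]. We know of no better published bound.

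Both ingredients of [3] have since become faster. Nobili and Sassano [20] find a MWSS of a claw-free graph in $O(n^2\log n)$ time, through a decomposition that takes quadratic time. The system can be solved by shortest paths with negative lengths [3, 22], for which there are now a near-linear algorithm for integer lengths [14] and a randomized almost-linear one for real lengths [15]. Combining these results gives $\tilde O(n^2\log(2w_{\max}))$ time for integer weights, where $w_{\max}=\max_v w(v)$, and randomized $n^{2+o(1)}$ time for real weights. We improve on these combinations too.

A *bipartite instance* is a bipartite graph with non-negative edge weights. To *solve* it is to find a maximum weight matching and an optimal dual solution. The latter is a vector $y\ge0$ on the nodes, of the same total weight as the matching, such that $y(a)+y(b)$ is at least the weight of each edge $ab$.

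**Theorem 1.** *Given a claw-free perfect graph with positive weights, a MWSS and a MWCC can be computed deterministically in $O(m+n\log n)$ time, plus the time needed to solve bipartite instances with $O(n)$ edges in total. The cover consists of at most $2n$ explicitly listed cliques. If $w$ is integral, so is the cover, and the instances have integer weights $O(nw_{\max})$. For unit weights the reduction takes $O(n+m)$ time and needs only maximum cardinality matchings.*

**Corollary 1.** *A MWSS and a MWCC of a claw-free perfect graph can be computed deterministically in time*

1. *$O(n^2\log n)$ for arbitrary weights, by a strongly polynomial combinatorial algorithm;*
2. *$O(m+n^{3/2}\log(nw_{\max}))$ for integer weights, by a combinatorial algorithm;*
3. *$O(m+n^{1+o(1)}\log(2w_{\max}))$ for integer weights;*
4. *$O(m+n^{3/2})$ for unit weights, by a combinatorial algorithm.*

For polynomially bounded integer weights, the third bound is almost linear. It is linear as soon as $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The matching term in Theorem 1 cannot be avoided:

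**Theorem 2.** *Solving a bipartite instance with $N$ edges reduces in linear time to finding a MWSS and a MWCC of a claw-free perfect graph with $O(N)$ vertices and maximum degree at most four.*

Graphs are given by adjacency lists, and arithmetic operations have unit cost. The input is assumed to be claw-free and perfect; we do not test this.

In Section 2 we turn a MWSS into a MWCC. The system, and the use of a 2-SAT solution to make its solution integral, come from [3]. Our main new step is Lemma 4, which shows that the cyclic part of the system is governed by digraphs with $O(n)$ arcs in total. In Section 3 we find a MWSS. We use the wings of Minty [19], the canonical stable sets and free components of Nobili and Sassano [20, 21], and matching gadgets in the style of Faenza, Oriolo and Stauffer [8]. The structure we arrive at is close to that described by Chvátal and Sbihi [7] and by Maffray and Reed [18]. We derive it directly, because we need it in linear time. Section 3.4 completes the proofs of the results above.

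## 2 From a stable set to a clique cover

From now on $G$ is claw-free and perfect. In particular it has no *odd hole*, that is, no induced cycle of odd length at least five. We write $(c;x,y,z)$ for a claw with center $c$, and $\alpha_w(X)$ for the weight of a MWSS of $G[X]$.

Let $S$ be a maximal stable set. We call its elements *nodes*. A vertex outside $S$ is *bound* if it is adjacent to two nodes and *free* if it is adjacent to one. The set of free neighbors of a node $s$ is $F(s)$. Claw-freeness gives:

(A) If $v$ is bound, with nodes $s$ and $t$, then $N(v)\subseteq N[s]\cup N[t]$.

**Lemma 1.** *Each $N(s)$ is the union of two cliques, and $\sum_{s\in S}|N[s]|^2=O(n+m)$.*

*Proof.* The graph $G[N(s)]$ is perfect and has stability number at most two, so two cliques cover it. Hence $N[s]$ contains a clique $C$ with $|C|\ge |N[s]|/2$, and $|N[s]|^2\le 4\sum_{v\in C}|N[v]|$. Every vertex lies in at most two of the sets $N[s]$, so the sum is at most $8(2m+n)$. ∎

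We can therefore build the adjacency matrices of all the graphs $G[N[s]]$, and spend quadratic time on each, within $O(n+m)$ time. A similar count is used in [21].

### 2.1 The system and the unweighted case

In the rest of Section 2, $S$ is a MWSS. It is maximal because $w$ is positive.

For unit weights, the cliques of a MCC correspond to the nodes. As observed in [3], finding them is a satisfiable 2-SAT instance: each vertex outside $S$ chooses an adjacent node, and non-adjacent vertices may not choose the same one. By Lemma 1 the instance has $O(n+m)$ clauses, so it is solved in $O(n+m)$ time [1].

For general weights, following [3], take a variable $x_{vs}$ for each node $s$ and each $v\in N(s)$, subject to

$$
\begin{aligned}
\textstyle\sum_{s\in N(v)\cap S}x_{vs}&=w(v) && (v\notin S),\\
x_{us}+x_{vs}&\le w(s) && (u,v\in N(s)\text{ distinct and non-adjacent}),\\
0\le x_{vs}&\le w(s) && (v\in N(s)).
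\end{aligned}\tag{1}
$$

This system has $O(n+m)$ constraints.

**Lemma 2.** *System (1) is feasible. From a solution $x$ one obtains in $O(n+m)$ time a MWCC with at most $2n$ cliques, which is integral if $w$ and $x$ are.*

*Proof.* Let $y$ be a MWCC. By complementary slackness, each clique of positive weight contains a node, and $\sum_{K\ni s}y_K=w(s)$ for each node $s$. Put $x_{vs}=\sum_{K\ni v,s}y_K$, and decrease these values until the equations hold. This solves (1).

Conversely, let $x$ be a solution, and partition $N(s)$ into two cliques. Give $s$ the interval $[0,w(s))$. Give a vertex $v$ the interval $[0,x_{vs})$ if it is in the first clique, and $[w(s)-x_{vs},w(s))$ if it is in the second. By (1), vertices with intersecting intervals are adjacent. The endpoints cut $[0,w(s))$ into at most $|N[s]|$ pieces. For each piece, take the clique of vertices whose intervals contain it, with the length of the piece as its weight. This takes $O(|N[s]|^2)$ time. Over all nodes we get at most $2n$ cliques, forming a cover of weight $w(S)$. ∎

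### 2.2 Orienting the bound vertices

Let $G'$ be the subgraph induced by the nodes and the bound vertices, and let $T$ be a stable set of $G'$. Each vertex of $T\setminus S$ has two neighbors in $S\setminus T$, and each vertex of $S\setminus T$ has at most two in $T\setminus S$. Thus $|T|\le|S|$, and if equality holds then every component of $G[S\triangle T]$ is a cycle. We call an induced cycle that alternates between nodes and bound vertices an *alternating hole*.

In particular, $S$ is a maximum cardinality stable set of $G'$. Using the 2-SAT instance of Section 2.1, we partition $G'$ into cliques $C_s\ni s$, $s\in S$. For a bound vertex $v$, let its *tail* $\operatorname{tl}(v)$ be the node $s$ with $v\in C_s$, and let its *head* $\operatorname{hd}(v)$ be its other node. Then:

(B) Distinct bound vertices with the same tail are adjacent.

Let $D$ be the digraph on the bound vertices that has an arc $(u,v)$ whenever $\operatorname{hd}(u)=\operatorname{tl}(v)$ and $uv\notin E$. It has $O(n+m)$ arcs. By (B), the bound vertices of an alternating hole have distinct tails. Hence they form a directed cycle of $D$, in their order along the hole. There is a converse.

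**Lemma 3.** *A vertex $u$ that lies on a directed cycle of $D$ lies on an alternating hole.*

*Proof.* It suffices to show that $u$ belongs to a stable set of $G'$ of size $|S|$. Suppose it does not. Give weight 2 to $u$ and weight 1 to the other vertices of $G'$. The MWSS still has weight $|S|$. By perfection there are cliques $C'_s\ni s$, $s\in S$, that cover $G'$ and cover $u$ twice. So $u$ lies in both $C'_{\operatorname{tl}(u)}$ and $C'_{\operatorname{hd}(u)}$.

If $(v,v')$ is an arc and $v\in C'_{\operatorname{hd}(v)}$, then $v'\notin C'_{\operatorname{tl}(v')}$, and hence $v'\in C'_{\operatorname{hd}(v')}$. Following the directed cycle from $u$ back to $u$, we find $u\notin C'_{\operatorname{tl}(u)}$, a contradiction. ∎

The *nodes of* a strong component of $D$ are the heads and tails of its vertices.

**Lemma 4.** *Let $\Gamma$ be a strong component of $D$ with at least three nodes. If $u,v\in\Gamma$ and $\operatorname{hd}(u)=\operatorname{tl}(v)$, then $(u,v)$ is an arc of $D$.*

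*Proof.* Put $s=\operatorname{tl}(v)$ and $t=\operatorname{hd}(v)$, and suppose that $uv\in E$. Since $\Gamma$ has more than one vertex, Lemma 3 applies to all its vertices.

*Case 1: $\operatorname{tl}(u)\ne t$.* Let $Z$ be an alternating hole through $u$, and let $v'$ be the bound vertex following $u$ on it. Then $v'\ne v$, and $vv'\in E$ by (B). Since $(v;u,v',t)$ is not a claw, $\operatorname{hd}(v')=t$. So $Z$ has at least three nodes, and the bound vertex $z$ following $v'$ differs from $u$. Since $(v;u,v',z)$ is not a claw, $vz\notin E$. By (A), the neighbors of $v$ on $Z$ are exactly $u,s,v',t$. Replacing $s,v'$ by $v$ turns $Z$ into an odd hole.

*Case 2: $\operatorname{tl}(u)=t$.* As $\Gamma$ is strongly connected and has a third node, some vertex of $\Gamma$ has exactly one node in $\{s,t\}$. Take an alternating hole through this vertex; its bound vertices lie in $\Gamma$. The hole contains a subpath $P$ from a bound vertex $y$ to a different bound vertex $y'$ such that $\operatorname{tl}(y),\operatorname{hd}(y')\in\{s,t\}$ and $P$ avoids $s$ and $t$. By the symmetry that exchanges $s$ with $t$ and $u$ with $v$, assume $\operatorname{tl}(y)=s$.

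The path $P$ is induced and has an odd number, at least three, of vertices. By (A), its internal vertices have no neighbor among $s,t,u,v$. Moreover $yv\in E$ by (B), and $yu\notin E$ by Case 1.

If $\operatorname{hd}(y')=s$, then $y'v\notin E$ by Case 1, and $y'u\in E$ because $(s;y,y',u)$ is not a claw. Then $P$ together with $u$ and $v$ is an odd hole.

If $\operatorname{hd}(y')=t$, then $y'u\notin E$ by Case 1, and $y'v\notin E$ because $(v;y,y',u)$ is not a claw. Then $P$ together with $t$ and $v$ is an odd hole. ∎

### 2.3 Solving the system

**Theorem 3.** *Given a MWSS, a MWCC as in Lemma 2 can be found in $O(m+n\log n)$ time, plus the time needed to solve bipartite instances with $O(n)$ edges in total. If $w$ is integral, the cover is integral and the instances have integer weights $O(nw_{\max})$.*

*Proof.* In (1), the variable of a free vertex $v$ equals $w(v)$. For a bound vertex $v$, write $x_{v,\operatorname{hd}(v)}=\xi_v$ and $x_{v,\operatorname{tl}(v)}=w(v)-\xi_v$, and put $\gamma_v=w(v)-w(\operatorname{tl}(v))$. By (B), no constraint involves two variables of the form $w(v)-\xi_v$. So the constraints fall into three kinds:

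- $\xi_v\ge\xi_u+\gamma_v$ for each arc $(u,v)$ of $D$;
- lower bounds on single variables, of which we keep the largest, $\xi_v\ge\ell_v$;
- upper bounds on non-negative combinations of the variables.

The system is feasible, so $\gamma$ has non-positive sum on every directed cycle of $D$. The first two kinds of constraints therefore have a componentwise least solution $\xi^*$. Its entry $\xi^*_v$ is the maximum of $\ell_{v_0}+\gamma_{v_1}+\dots+\gamma_{v_k}$ over the directed paths $v_0,\dots,v_k=v$ of $D$. Since $\xi^*$ lies below every solution of (1), it also satisfies the constraints of the third kind. It is integral if $w$ is. By Lemma 2, it remains to compute $\xi^*$.

We first find a *potential*, that is, a vector $h$ with $h_v\ge h_u+\gamma_v$ for every arc $(u,v)$. We treat each strong component $\Gamma$ separately.

Suppose $\Gamma$ has only two nodes $s,t$. For an arc $(u,v)$ within $\Gamma$, the set $(S\setminus\{s,t\})\cup\{u,v\}$ is stable, so $w(u)+w(v)\le w(s)+w(t)$. For $h_v=\frac12\big(w(v)+w(\operatorname{hd}(v))\big)$, this is exactly the required inequality.

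Otherwise, let $R$ be the digraph on the nodes of $\Gamma$ with an arc from $\operatorname{tl}(v)$ to $\operatorname{hd}(v)$, of gain $\gamma_v$, for each $v\in\Gamma$. By Lemma 4, every directed cycle of $R$ gives one of $D$, and so has non-positive gain. Put $M=\sum_{v\in\Gamma}|\gamma_v|$. Form a bipartite instance with an edge $s's''$ of weight $M$ for each node $s$ of $R$, and an edge $\operatorname{tl}(v)'\operatorname{hd}(v)''$ of weight $M+\gamma_v$ for each $v\in\Gamma$.

A matching partitions the nodes of $R$ into directed paths, cycles and loops, and a part with $k$ nodes has weight at most $kM$. So the edges $s's''$ form an optimal matching, and an optimal dual $y$ satisfies $y(s')+y(s'')=M$ for all $s$. Hence $y(\operatorname{hd}(v)'')\ge y(\operatorname{tl}(v)'')+\gamma_v$ for all $v\in\Gamma$, and $h_v=y(\operatorname{hd}(v)'')$ is a potential on $\Gamma$. This instance has $O(|\Gamma|)$ edges.

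Now number the strong components in topological order. Let $L\ge0$ bound the violation of the arcs between components, and add $jL$ to $h$ on the $j$-th component. This gives a potential on all of $D$.

Finally, $d=h-\xi^*$ is the greatest vector satisfying $d_v\le h_v-\ell_v$ for all $v$ and $d_v\le d_u+(h_v-h_u-\gamma_v)$ for all arcs $(u,v)$. The arc lengths here are non-negative. Dijkstra's algorithm, started with the labels $h_v-\ell_v$, computes $d$ in $O(m+n\log n)$ time [9]. ∎

## 3 Finding the stable set by bipartite matching

This section proves the following.

**Theorem 4.** *A MWSS of a claw-free perfect graph can be found in $O(n+m)$ time, plus the time needed to find maximum weight matchings in bipartite graphs with $O(n)$ edges in total. Their weights are at most $2w_{\max}$, are integral if $w$ is, and are all 1 for unit weights.*

Here $S$ is an auxiliary maximal stable set, chosen without regard to the weights. Weights equal to zero are now allowed.

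### 3.1 Wings

A *mate* of a free vertex $v\in F(s)$ is a neighbor of $v$ outside $N[s]$. By (A) a mate is free, so being mates is a symmetric relation. By claw-freeness, the mates of $v$ form a clique.

**Lemma 5.** *In $O(n+m)$ time, the MWSS problem reduces to the case in which we have a maximal stable set $S$ such that:*

(N1) *every $F(s)$ is a clique;*

(N2) *every free vertex has a mate, and all its mates lie in a single set $F(t)$.*

*The new graph is claw-free and perfect, and has $O(n)$ vertices and $O(n+m)$ edges. Its non-zero weights are weights of the original graph.*

*Proof.* Build $S$ greedily in order of non-decreasing degree. Then $\deg v\ge\deg s$ whenever $v\in F(s)$.

Examine each of these nodes $s$ once. If the current $F(s)$ is not a clique, choose non-adjacent $x,y\in F(s)$ minimizing $\deg x+\deg y$, and replace $s$ by $x$ and $y$ in $S$. By claw-freeness $N[s]\subseteq N[x]\cup N[y]$. So $S$ stays maximal, and the sets $F(t)$ of the other nodes can only shrink. The new set $F(x)$ is contained in the old $F(s)\setminus N[y]$. It is therefore a clique, and by the choice of $x,y$ its vertices have degree at least $\deg x$. The same holds for $y$. The step costs $O(|N[s]|^2+\deg x+\deg y)$, and $x,y$ are never replaced. So in linear time we obtain (N1) while keeping the degree inequality.

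A vertex $v\in F(s)$ without mates now satisfies $N[v]=N[s]$. Delete it, and give $s$ the larger of the two weights.

Next let $Q$ be a component of the graph of mates that meets at least three sets $F(s)$, which we call classes. We claim that $Q$ is a clique, and that $N(v)\setminus Q$ is a clique for each $v\in Q$. The first assertion is due to Nobili and Sassano [20].

By connectivity, some vertex of $Q$ has mates in two different classes, so $Q$ contains a triangle meeting three classes. Extend this triangle to a maximal clique $Q'$ of $G[Q]$. If $Q'\ne Q$, some $z\in Q\setminus Q'$ has a mate $v\in Q'$. The vertices of $Q'$ outside the class of $v$ are mates of $v$, and hence are adjacent to $z$. One of them, $v'$, is also outside the class of $z$, so $z$ is a mate of $v'$. The remaining vertices of $Q'$ are mates of $v'$, and hence are adjacent to $z$ too. This contradicts the maximality of $Q'$.

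Suppose now that $v\in Q\cap F(s)$ has non-adjacent neighbors $y,z\notin Q$. They are not mates of $v$, so they lie in $N(s)$. Choose $v'\in Q\cap F(t)$ and $v''\in Q\cap F(r)$ with $s,t,r$ distinct. By claw-freeness at $v$, each of $v',v''$ is adjacent to $y$ or $z$. A neighbor of $v'$ outside $Q$ lies in $N[t]$, and a neighbor of $v''$ outside $Q$ lies in $N[r]$. So neither $y$ nor $z$ is adjacent to both $v'$ and $v''$. Then $s,y,v',v'',z$ induce a 5-hole. This proves the claim.

For each such $Q$, add a vertex of weight zero with neighborhood $Q$, and put it in $S$. By the claim this creates no claw, and adding a simplicial vertex preserves perfection. The vertices of $Q$ become bound, and (N2) follows. ∎

For distinct nodes $s,t$, the *wing* $W_{st}$ consists of the bound vertices with nodes $s,t$, the vertices of $F(s)$ with mates in $F(t)$, and the vertices of $F(t)$ with mates in $F(s)$. The non-empty wings partition $V\setminus S$. Let $H$ be the simple graph on $S$ whose edges are the pairs with a non-empty wing. We have:

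(W1) Two adjacent vertices outside $S$ are mates or are adjacent to a common node. If they lie in different wings, the latter holds.

(W2) Each $u\in W_{st}\cap N(s)$ has a neighbor $u^\circ$ outside $N[s]$ that has no neighbor in $N[s]\setminus W_{st}$.

Indeed, (W1) follows from (A). For (W2), take $u^\circ=t$ if $u$ is bound, and otherwise take a mate of $u$ and apply (W1).

A *link* of $st$ is a bound vertex of $W_{st}$ or a pair of mates in $W_{st}$. We view it as a path with an $s$-end in $N(s)$ and a $t$-end in $N(t)$. Every vertex of $W_{st}\cap N(s)$ is the $s$-end of a link.

Take a cycle of $H$ with $k$ edges and choose a link for each edge. At each node $s$ of the cycle, join the two $s$-ends directly if they are adjacent, and through $s$ otherwise. By (W1) the result, called a *lift*, is an induced cycle of $G$ of length at least $k$. Therefore:

(W3) Every lift of a cycle of $H$ of length at least four is even.

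### 3.2 The blocks of $H$

A block of $H$ is *small* if it is an edge or a triangle, and *big* if it has at least four nodes. For a node $s$ of a block $B$, let $N_B(s)$ be the set of neighbors of $s$ in the wings of $B$. Put $q(B)=\sum_{s\in B}|N_B(s)|^2$. By Lemma 1, $\sum_B q(B)=O(n+m)$. Adjacency matrices for all wings and all small blocks can thus be built in linear time.

The next lemma extends Minty's partition [19], which concerns nodes with at least three wings.

**Lemma 6.** *Let $s$ be a node of a big block. In $O(|N[s]|^2)$ time one can find $\sigma_s:N(s)\to\{0,1\}$ such that neighbors of $s$ in different wings are adjacent if and only if they have the same value. The two sets $\sigma_s^{-1}(i)$, called the* sides *of $s$, are cliques.*

*Proof.* Consider the complete multipartite graph on $N(s)$ whose parts are given by the wings. It has at least two parts. Label its edge $uv$ with $\epsilon(u,v)=0$ if $uv\in E$, and with $\epsilon(u,v)=1$ otherwise. We show that every cycle has even label sum. A graph search then finds $\sigma_s$ with $\epsilon(u,v)\equiv\sigma_s(u)+\sigma_s(v) \pmod 2$.

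With at least three parts, the triangles generate the cycle space. A triangle with three labels 1 gives a claw centered at $s$. A triangle $uvz$ whose only label 1 is on $vz$ gives the claw $(u;v,z,u^\circ)$.

With two parts, the 4-cycles generate the cycle space. Let $u,u'$ lie in one part and $v,v'$ in the other. The node $s$ has degree two in $H$, so a cycle of its block through $s$ and a node not adjacent to $s$ has length at least four. Fix links for the edges of this cycle that avoid $s$, and fix links with $s$-ends $u,u',v,v'$. The four resulting lifts are even by (W3). In the sum of their lengths, every link is counted an even number of times, and so is every junction of two links at a node other than $s$. Hence the four labels have even sum.

Finally, suppose that $u,u'$ are non-adjacent and on the same side. Then they lie in the same wing. A vertex $v\in N(s)$ of another wing is adjacent to both or to neither. This gives the claw $(v;u,u',v^\circ)$ or the claw $(s;u,u',v)$. ∎

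In a big block, define the *sign* of a link $L$ of $st$, with $s$-end $u$ and $t$-end $v$, as $|L|+\sigma_s(u)+\sigma_t(v)$ modulo 2. The length of a lift is congruent to the sum of the signs of its links. We call the block *balanced* if the sides of its nodes can be renumbered so that all its links have sign 0. A graph search on the links decides this and finds the numbering. Numberings are chosen separately for each block.

The following argument parallels the description of line-perfect graphs [24].

**Lemma 7.** *A big block $B$ that is not balanced has three nodes that meet all its edges.*

*Proof.* Some cycle of links has odd sign sum. If it consists of two links of the same edge, then a cycle of $B$ through that edge has lifts of both parities. In either case, some cycle $T$ of $B$ has an odd lift, and $T$ is a triangle by (W3).

Suppose an edge of $B$ has both ends outside $T$. By 2-connectivity it lies on a path with at least three edges that joins two nodes of $T$ and otherwise avoids $T$. Fix links along this path, and keep those of the odd lift on $T$. The path forms two cycles with $T$. Both have length at least four, and their lifts have opposite parities. This contradicts (W3). ∎

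For a balanced block $B$, let $G_B$ be the subgraph induced by its nodes and wings. For $s\in B$ and $i\in\{0,1\}$, let
$$K_s^i=\{s\}\cup\{u\in N_B(s):\sigma_s(u)=i\}.$$
This is a clique, and we say it has *type* $i$. The next lemma exhibits $G_B$ as an augmented line graph of a bipartite multigraph, as in [18].

**Lemma 8.** *In $O(q(B))$ time one can discard some of the cliques $K_s^i$, calling the others* hubs, *and find pairwise disjoint sets $X_W,Y_W$, two for each wing $W$ of $B$, such that:*

(a) *a vertex of $G_B$ in none of these sets lies in exactly two hubs, which have different types;*

(b) *unless both are empty, $X_W$ and $Y_W$ lie in two distinct hubs of the same type, and each of them meets only its own hub;*

(c) *every edge of $G_B$ lies in a hub or joins some $X_W$ to $Y_W$;*

(d) *if $K_s^i$ is discarded, then the whole of side $i$ of $s$ lies in one wing of $B$.*

*Proof.* Fix $W=W_{st}$ and put $X=W\cap F(s)$ and $Y=W\cap F(t)$. All signs are 0. So a bound vertex $u\in W$ has $\sigma_s(u)\ne\sigma_t(u)$, while mates $x\in X$, $y\in Y$ have $\sigma_s(x)=\sigma_t(y)$.

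We first show that $X$ lies on one side of $s$. Suppose $x,x'\in X$ lie on different sides. They are adjacent by (N1). A vertex $v\in N(s)\setminus W$ is adjacent to exactly one of them, say $x$. A mate $y$ of $x$ is not adjacent to $x'$, because of the signs. Then $(x;v,x',y)$ is a claw.

Likewise $Y$ lies on one side of $t$, with the same number. Call these sides $A_s,A_t$, and call the opposite sides $\bar A_s,\bar A_t$. If $X=Y=\emptyset$, the common number of $A_s$ and $A_t$ is arbitrary for now. The bound vertices of $W$ split into
$$I=W\cap A_s\cap\bar A_t,\qquad J=W\cap\bar A_s\cap A_t .$$
Say that $W$ *crosses* $s$ if it contains an edge between the two sides of $s$, that is, between $X\cup I$ and $J$. Similarly, $W$ crosses $t$ if there is an edge between $Y\cup J$ and $I$.

We claim that the numbers can be chosen so that $\bar A_s\subseteq W$ if $W$ crosses $s$, and $\bar A_t\subseteq W$ if $W$ crosses $t$. Call a side *shared* if it is not contained in $W$. Each of $s,t$ has a shared side.

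If $x\in X$ is adjacent to $u\in J$, then $\bar A_s$ is not shared, since a vertex $v\in\bar A_s\setminus W$ would give the claw $(u;v,x,t)$. Symmetrically, an edge between $Y$ and $I$ shows that $\bar A_t$ is not shared.

Now let $u\in I$ be adjacent to $u'\in J$. Suppose there are $v\in A_s\setminus W$ and $z\in\bar A_t\setminus W$. Both are adjacent to $u$ and not to $u'$, so $vz\in E$. By (W1), $v$ and $z$ are adjacent to a common third node $r$. Then $u,z,v$ form a lift of length three of the triangle $str$, although $B$ is balanced. So $A_s$ and $\bar A_t$ are not both shared. By symmetry, neither are $\bar A_s$ and $A_t$. Hence the shared sides are exactly $A_s,A_t$ or exactly $\bar A_s,\bar A_t$.

In the second case, take $z\in\bar A_t\setminus W$. A vertex $x\in X$ would be non-adjacent to $u'$, since $\bar A_s$ is shared, and would give the claw $(u;x,u',z)$. So $X=Y=\emptyset$, and we exchange the names $A$ and $\bar A$. This proves the claim.

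Start with $X_W=X$ and $Y_W=Y$, and modify them as follows.

- If $W$ crosses $s$, discard the clique $\{s\}\cup\bar A_s=\{s\}\cup J$, add $s$ to $X_W$, and add $J$ to $Y_W$.
- If $W$ crosses $t$, discard the clique $\{t\}\cup\bar A_t=\{t\}\cup I$, add $t$ to $Y_W$, and add $I$ to $X_W$.

The claim gives (d). It also shows that at most one wing crosses a given node, and that a clique $K_s^i$ meeting $W$ can be discarded only on account of $W$. So $X_W$ lies in the hub given by $A_s$, and $Y_W$ in the hub given by $A_t$. A node or bound vertex joins one of these sets exactly when the other of its two cliques is discarded. This proves (a) and (b).

An edge between different wings lies in a side that meets both wings, and hence in a hub. The remaining edges that are not in a hub are among the following: those from $X$ to $Y$; those from $X\cup I\cup\{s\}$ to $J$, when $W$ crosses $s$; and those from $Y\cup J\cup\{t\}$ to $I$, when $W$ crosses $t$. All of them join $X_W$ to $Y_W$. This proves (c). ∎

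### 3.3 Dynamic programming over the blocks

Root each component of $H$ at a node. The *top* of a block is its node closest to the root. For a block $B$ with top $r$, and for a node $s$, define recursively
$$V_B=(\text{the wings of }B)\ \cup\bigcup_{s\in B,\ s\ne r}(\{s\}\cup V_s),\qquad V_s=\bigcup_{B\text{ with top }s}V_B .$$
By (W1), every edge of $G$ leaving $V_B$ has both ends in $N[r]$. Hence every edge leaving $V_s$ has both ends in $N[s]$.

For a stable set $U\subseteq N(s)\setminus V_s$, put
$$\varphi_s(U)=\alpha_w\big((V_s\cup\{s\})\setminus N(U)\big),\qquad c_s=\alpha_w(V_s\setminus N(s)).$$
If $|U|=2$, then $U$ dominates $N[s]$, so $\varphi_s(U)=c_s$. Thus $\varphi_s$ is described by $O(|N[s]|)$ numbers. The optimum of $G$ is the sum of $\varphi_s(\emptyset)$ over the roots $s$.

A *list* for a block $B$ with top $r$ is a family of $O(|N_B(r)|)$ stable subsets of $V_B$ that contains a MWSS of $V_B\setminus N(U)$ for every stable set $U\subseteq N[r]\setminus V_B$. We store only the weight of each member, its *trace* (its intersection with $N(r)$), and the choices made within $B$ to obtain it.

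The lists of the blocks with top $r$ yield $\varphi_r$ in $O(|N[r]|^2)$ time. First, $c_r=\sum_B\alpha_w(V_B\setminus N(r))$, and each term appears in its list (take $U=\{r\}$). Next, by replacing one part at a time, we may assume that an optimal set for $\varphi_r(U)$ meets each $V_B$ in a member of its list. At most $2-|U|$ of these members have a non-empty trace, and none does if the set contains $r$. So we try pairs of members for $U=\emptyset$, and single members for each singleton $U$.

It remains to compute a list for $B$, given $\varphi_s$ for its nodes $s\ne r$. The best extension to $V_B$ of a stable set $U$ of vertices in the wings of $B$ has weight
$$w(U)+\sum_{s\in B,\ s\ne r}\varphi_s(U\cap N(s)).\tag{2}$$

**Small blocks.** It suffices to maximize (2) without restriction, with an empty trace, and with trace $\{u\}$ for each $u\in N_B(r)$.

Introduce an auxiliary point $p_W$ for each wing $W$. View a bound vertex as an edge between its two nodes, and a vertex of $W\cap F(s)$ as an edge $sp_W$. By (W1), adjacent wing vertices are then edges with a common end. By claw-freeness and (N1), a stable set $U$ becomes a multigraph of maximum degree two on at most six points.

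There are $O(1)$ such multigraphs. For each, we choose wing vertices to represent its edges, so that consecutive edges receive distinct non-adjacent vertices. The term $\varphi_s$ in (2) is a constant unless $s$ has degree one, in which case it depends on a single representative. The components are independent, and we treat them as follows.

- A path is handled by dynamic programming along it, in $O(q(B))$ time. If it ends at $r$, this gives the optimum for every choice of the last representative.
- For a cycle of length two, we try all pairs.
- A longer cycle passes through at most one auxiliary point. Otherwise, since any two wings of $B$ share a node $s$, it would need two non-adjacent vertices of $F(s)$. Open the cycle at its auxiliary point, or at any node if it has none, and treat it as a path. Its $k\ge3$ representatives and the $k-1$ nodes between them form a path of $G$ whose only possible chord joins its ends. That chord would create an odd hole, so the omitted constraint holds automatically.

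**Big blocks.** By Lemma 6, for a stable set $U\subseteq N[r]\setminus V_B$, the set $N(U)\cap V_B$ is the intersection of $V_B$ with some of the sides of $r$. So a list is obtained by maximizing (2) four times, once for each set of forbidden sides of $r$. Lemma 6 also shows that, for $s\ne r$, the value $\varphi_s(U\cap N(s))$ depends only on which sides of $s$ meet $U$.

**Big blocks that are not balanced.** Sides are cliques, and adjacent vertices of different wings share a side. So maximizing (2) amounts to allotting each permitted side to at most one wing that meets it. A wing earns the weight of its best stable set that uses only the sides allotted to it. A node $s\ne r$ earns the value of $\varphi_s$ that corresponds to its allotted sides. The at most 16 values of a wing $W$ are found in $O(|W|^2)$ time, by the method for small blocks without the terms $\varphi_s$.

By Lemma 7, the ends of a maximal matching of $B$ form a set $C$ of at most six nodes that meets every edge. Process one at a time the wings between nodes of $C$, and then the nodes outside $C$, each with its at most six wings. Maintain the best total for each subset of the at most twelve sides at $C$ allotted so far. Each step takes constant time, and at the end we add the terms of the nodes of $C\setminus\{r\}$. The total time is $O(q(B))$.

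**Balanced blocks.** Here we need one more consequence of perfection.

**Lemma 9.** *Let $s\ne r$ be a node of a big block $B$, and let $u_0,u_1\in N_B(s)$ lie on sides 0 and 1, respectively. Then $\varphi_s(\{u_0\})+\varphi_s(\{u_1\})\le\varphi_s(\emptyset)+c_s$.*

*Proof.* The values depend only on the sides, and $s$ has at least two wings in $B$. So we may take $u_0,u_1$ in different wings. The two corresponding edges lie on a cycle of $B$. This cycle has a lift $Z$ containing $u_0,s,u_1$ consecutively, and $Z$ is even since it is not a triangle.

Let $T_i$ be a MWSS of $V_s\setminus N(u_{1-i})$. It has at most one vertex $v_i$ in $N(s)$, and $v_i$ is on side $i$. Suppose that $v_0$ and $v_1$ exist and lie in the same component of $G[T_0\triangle T_1]$. A shortest path between them in this graph has an even number of vertices, and its internal vertices avoid $N[s]$. Substituting this path for $s$ in $Z$ gives an odd hole, which is impossible.

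So, exchanging $T_0$ and $T_1$ on the component of $v_0$ if necessary, we obtain two stable subsets of $V_s$ of the same total weight, one of which avoids $N(s)$. The inequality follows. ∎

We now replace $V_s$, for each $s\ne r$, by at most two vertices added to $G_B$.

- If $N_B(s)$ lies on one side, pick $u\in N_B(s)$ and give $s$ the weight $\varphi_s(\emptyset)-\varphi_s(\{u\})$. No vertex is added.
- Otherwise, take $u_0,u_1$ as in Lemma 9 and give $s$ the weight $\varphi_s(\emptyset)-c_s$. For $i=0,1$, add a vertex $z_s^i$ of weight $\varphi_s(\{u_{1-i}\})-c_s$, adjacent exactly to $K_s^i$, and include it in this hub. If $K_s^i$ was discarded, this weight is zero by Lemma 8(d), and we omit $z_s^i$.

In both cases, for every stable set $U\subseteq N_B(s)$, the best extension of $U$ by $s$ and the added vertices has weight $\varphi_s(U)$ minus a constant independent of $U$. In the second case, for $U=\emptyset$, this uses Lemma 9, which says that $s$ weighs at least as much as $z_s^0$ and $z_s^1$ together.

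Delete $r$ and its forbidden sides. Maximizing (2) is now a MWSS problem in the remaining graph. By Lemma 8(c), a set is stable there if and only if it meets each hub at most once and is stable within each $X_W\cup Y_W$.

Build a graph with a node for each hub. A vertex lying in two hubs becomes an edge between them, and a vertex $z_s^i$ becomes a pendant edge at its hub. Each of these edges has the weight of its vertex. For a pair $X_W\subseteq K$, $Y_W\subseteq K'$, compute in quadratic time
$$a=\alpha_w(X_W),\qquad b=\alpha_w(Y_W),\qquad c=\alpha_w(X_W\cup Y_W),$$
so that $\max(a,b)\le c\le a+b$. Add a new node $z$, edges $Kz$ and $zK'$ of weights $a$ and $b$, and pendant edges at $K$ and $K'$ of weights $c-b$ and $c-a$, respectively.

The best matching in this gadget has weight $0$, $a$, $b$ or $c$, according as it may use neither hub, only $K$, only $K'$, or both. These are the values of the pair. So a maximum weight matching yields a MWSS. By Lemma 8(a) and (b), the graph is bipartite. Its number of edges is linear in the number of vertices in the wings of $B$.

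*Proof of Theorem 4.* Apply Lemma 5, compute the blocks of $H$, and process them from the leaves upward. Then recover a MWSS from the roots downward, using the stored choices. Apart from the matchings, the time is
$$O\Big(n+m+\sum_s|N[s]|^2+\sum_Bq(B)\Big)=O(n+m).$$
Each balanced block needs four matchings, and the wings are disjoint. So the bipartite graphs have $O(n)$ edges in total.

Deleting a clique lowers $\alpha_w$ by at most $w_{\max}$. Hence all the new vertex weights are at most $w_{\max}$, except that $\varphi_s(\emptyset)-c_s$ may be as large as $2w_{\max}$. No edge of a gadget weighs more than the heaviest vertex of its pair.

For unit weights, suppose $s$ receives weight 2. Since $\varphi_s(\emptyset)-\varphi_s(\{u_i\})\le1$, both $z_s^0$ and $z_s^1$ have weight 1. They can replace $s$ in any stable set, so we delete $s$ before building the bipartite graph. All edge weights are then 0 or 1, and we drop the edges of weight 0. ∎

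### 3.4 Completing the clique cover algorithm

*Proof of Theorem 1.* Find a MWSS by Theorem 4 and apply Theorem 3. For unit weights, use the 2-SAT instance of Section 2.1 in place of Theorem 3. ∎

*Proof of Corollary 1.* Consider a bipartite instance with $N$ edges. The Hungarian method with Fibonacci heaps solves it in $O(N^2\log N)$ time [9], which gives the first bound. A maximum cardinality matching takes $O(N^{3/2})$ time [16], which gives the fourth.

Now let the weights be integers of at most $M$. A maximum weight matching can be found in $O(N^{3/2}\log(NM))$ time [11]. It can also be found in deterministic $N^{1+o(1)}\log(2M)$ time by minimum-cost flow [4], which builds on [5]. Once the matching is known, complementary slackness describes the optimal duals by $O(N)$ difference constraints, after negating the variables on one side. These are solved by one shortest path computation. This takes $O(N^{3/2}\log(2M))$ time by [12], or deterministic $\tilde O(N\log(2M))$ time by [14]. Taking $M=O(nw_{\max})$ and summing over the instances gives the second and third bounds. ∎

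*Proof of Theorem 2.* Discard isolated nodes and edges of weight zero, and let $M$ exceed every weight. Replace each node $a$ of degree $d$ by a path $P_a=a_1z_1a_2\cdots z_{d-1}a_d$ whose edges have weight $M$. Attach the $d$ original edges of $a$ to $a_1,\dots,a_d$, one to each. The new graph is bipartite, with at most $5N$ edges and maximum degree at most three. Its line graph $G$ is claw-free and perfect, and has maximum degree at most four.

A MWSS of $G$ is a maximum weight matching of the new graph. It covers every $z_i$, since otherwise shifting matched edges along $P_a$ would gain $M$ and lose at most one original edge. It therefore contains $d-1$ edges of each $P_a$, and at most one original edge at each $a$. Conversely, every matching of the original graph extends in this way. So the original edges in the MWSS form an optimal matching.

Every clique of $G$ lies in a star, so a MWCC gives an optimal dual $y'$ for the new graph. Put $y(a)=y'(V(P_a))-(d-1)M$. For each $j$, the graph $P_a-a_j$ has a perfect matching, and hence $y(a)\ge y'(a_j)$. Thus $y$ is a feasible dual for the original instance, and its value equals the weight of the optimal matching. ∎
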